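# Copositive and Completely Positive Cones of Order at Least Five Have No Convex Lifts with Polynomial Constraints or Rational Barrier Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing a quadratic form over the simplex is a linear problem over the cone of completely positive matrices. We show that for order $n\geqslant5$ neither this cone nor its dual, the copositive cone, is an affine image of a convex set given by finitely many polynomial inequalities. The degrees and the number of auxiliary variables are unrestricted. Likewise, no convex set which projects onto either cone has a self-concordant barrier with rational Hessian. For compact lifts of the bases of these cones, we also exclude real-analytic constraints and Hessians which are meromorphic up to the boundary. Consequently, quadratic optimization over a polytope has an exact convex formulation of one of these kinds, with a feasible set independent of the objective, if and only if the polytope has dimension at most three. The proof compares the Horn form with an indefinite form obtained from it by two sign changes.

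**Key words:** Copositive programming, Extended formulations, Horn matrix, Self-concordant barriers, Standard quadratic optimization

## 1. Introduction

Let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices, $E$ the all-ones matrix and $\Delta$ the standard simplex in $\mathbb R^n$. Bomze et al. [5] proved that for every $A\in\mathcal S^n$

$$\max_{x\in\Delta}x^\top Ax=\max\{\langle A,X\rangle:\ \langle E,X\rangle=1,\ X\in\mathcal K_n\}, \tag{1}$$

where $\mathcal K_n=\operatorname{conv}\{xx^\top:x\in\mathbb R^n_+\}$ is the completely positive cone. Its dual $\mathcal K_n^*$ is the copositive cone. Burer [6] later obtained such formulations for a large class of mixed-binary quadratic problems.

The purpose of (1) was to open global optimization to interior-point methods. As discussed in [5], self-concordant barriers for both cones exist [13], but no usable one was available, and hence no description of the central path. A standard remedy for an awkward convex set is to write it as the projection of a better one. One may therefore ask whether *some* convex formulation of (1), however large, has explicit constraints or an explicit barrier.

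For $n\leqslant4$ semidefinite programming suffices [12]. Anstreicher and Burer [2] extended this to polytopes of dimension at most three. After Scheiderer [19] had found convex semialgebraic sets without semidefinite lifts, Bodirsky, Kummer and Thom [4] showed that $\mathcal K_n^*$ has none for $n\geqslant5$. Nishijima [14] carried this over to copositivity on symmetric cones of rank at least five. Obstructions to lifts by small cones, or by cones with short chains of faces, are given in [3, 18].

These results leave many candidates. Already hyperbolicity cones, which have logarithmic barriers [10], need not have semidefinite lifts [15].

We prove that for $n\geqslant5$ the feasible set in (1) is not an affine image, even up to closure, of any convex set of the following kinds:

- the solution set of finitely many polynomial equations and inequalities;
- a compact set given locally by finitely many real-analytic equations and inequalities;
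- a set with a self-concordant barrier whose Hessian is rational or, if the set is bounded, meromorphic near each point of its closure.

Only the set has to be convex, not the constraint functions. The result extends to the copositive cone, to finite unions, to conic formulations which also use dual cones, and to every polytope of dimension at least four. No complexity assumption is involved.

Several ingredients come from earlier work. From [4] we take Hahn series, the scaling of the Horn form by monomials, and an argument combining Fermat curves with the odd length of the pentagon (Example 3.4 there, and its sources). Our Horn pairs are a non-archimedean variant of the cone factorizations of [9]. In real algebraic geometry, a set is classically shown not to be basic by following its algebraic boundary into its interior, or by comparing orderings which differ by signs [1]. For the algebraic boundary of $\mathcal K_5$ see [16]. The main new step is an obstruction of this kind for the copositive cone which survives the addition of auxiliary variables.

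Section 2 defines the admissible formulations. Section 3 establishes the obstruction for cones generated by monomials, and Section 4 reduces arbitrary formulations to this case. The main results are Theorems 13 and 14 in Section 5.

## 2. Convex formulations and barriers: general setup

When speaking of the interior of a convex set $C$, we take its affine hull as the ambient space. For $x\in\operatorname{int}C$ consider the seminorm

$$|y|_x=\inf\{s>0:\ x\pm y/s\in\operatorname{cl}C\}.$$

A *scaling* for $C$ is a symmetric matrix function $G$ on $\operatorname{int}C$ such that, for some constant $\kappa$,

$$|y|_x^2\leqslant y^\top G(x)y\leqslant\kappa|y|_x^2\qquad\text{for all }x\in\operatorname{int}C\text{ and all }y. \tag{2}$$

Thus $G$ supplies inscribed ellipsoids which are optimal up to a constant factor. The Hessian of a $\vartheta$-self-concordant barrier is a scaling with $\kappa=(1+3\vartheta)^2$ [13, Proposition 2.3.2]. We use no other property of barriers.

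Call a non-empty convex set $C$ *explicit* if it satisfies at least one of the following conditions.

**(P)** $C$ is the solution set of a finite system of polynomial equations and weak or strict polynomial inequalities.

**(A)** $C$ is compact, and near each of its points it is the solution set of a finite system of real-analytic equations and weak inequalities.

**(S)** $C$ has a scaling with rational entries; or $C$ is bounded and has a scaling whose entries are, near each point of $\operatorname{cl}C$, quotients of real-analytic functions.

For instance, (S) holds if $C$ has a self-concordant barrier $\sum_ic_i\log|p_i|+r$ with polynomials $p_i$, real numbers $c_i$ and a rational function $r$.

It is convenient to pass to cones. Let $K\subseteq\mathbb R^N$ be a closed convex cone with non-empty interior, and let $o$ denote the zero vector.

We say that $K$ is of *type I* if every $u\in K\setminus\{o\}$ lies in an open ball $U$ carrying analytic functions $f_1,\dots,f_l$, none identically zero, with

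$$\{x\in U:\text{all }f_i(x)>0\}\subseteq K\cap U\subseteq\{x\in U:\text{all }f_i(x)\geqslant0\}. \tag{3}$$

We say that $K$ is of *type II* if every $u\in K\setminus\{o\}$ lies in an open ball $U$ carrying an analytic symmetric matrix function $B$ and an analytic function $q\geqslant0$, $q\not\equiv0$, such that for some $\kappa$

$$q(x)|y|_x^2\leqslant y^\top B(x)y\leqslant\kappa\, q(x)|y|_x^2\qquad(x\in U\cap\operatorname{int}K,\ y\in\mathbb R^N). \tag{4}$$

Semidefinite cones are of type I. So are all hyperbolicity cones, because they are described by the directional derivatives of their polynomials [17].

LEMMA 1. *If $C$ is explicit, then $\widehat C=\operatorname{cl\,cone}(\{1\}\times C)$ is of type I or II in its linear hull.*

*Proof.* Pass to the affine hull of $C$. All equations then hold identically, in case (A) on small balls. We discard them, together with all inequalities whose functions vanish identically.

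In case (P), condition (3) holds for $x_0$ and the homogenizations of the remaining polynomials. In case (A) we have $x_0>0$ on $\widehat C\setminus\{o\}$, and we use the functions $f_i(x/x_0)$.

In case (S), let $z=(1,x)$ with $x\in\operatorname{int}C$, let $\eta=(y_0,y)$, and put $w=y-y_0x$. Then $\eta=y_0z+(0,w)$, where $|z|_z=1$ and $|(0,w)|_z=|w|_x$. Moreover $|y_0|\leqslant|\eta|_z$. The triangle inequality gives

$$\tfrac12|\eta|_z^2\leqslant y_0^2+|w|_x^2\leqslant5|\eta|_z^2 .$$

Hence the quadratic form $2x_0^{-2}\big(y_0^2+w^\top G(x/x_0)w\big)$, with $w=y-y_0x/x_0$, is a scaling for $\widehat C$. Near each non-zero point of $\widehat C$ it has the form $B/q$ with $B$ and $q$ analytic, and $q$ may be taken to be a square. This gives (4) where $q\neq0$, and elsewhere by continuity. □

We call a set *tame* if it is globally subanalytic, that is, definable in the real field with restricted analytic functions [8]. Semialgebraic sets are tame. Tameness is preserved by all first-order constructions, including closures, linear images and dual cones. A tame set has finitely many connected components, and these are tame.

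LEMMA 2. *Cones of type I or II are tame.*

*Proof.* On each ball $U$ there is an analytic function $\varphi\not\equiv0$ which vanishes on $\partial K$. For type I take $\varphi=\prod_if_i$. For type II take $\varphi=q$, since for suitable $y$ the value $|y|_x$ tends to infinity as $x$ approaches a given boundary point.

After shrinking $U$, the function $\varphi$ is tame. The set $K\cap U$ is the closure in $U$ of a union of components of $\{x\in U:\varphi(x)\neq0\}$, so it is tame. Finitely many such balls cover the intersection of $K$ with the unit sphere. □

## 3. The Horn form and a sign-changed copy

Indices of $\mu\in\mathbb R^5$ are read modulo five. The Horn form [11] is

$$h(\mu)=\Big(\sum_i\mu_i\Big)^2-4\sum_i\mu_i\mu_{i+1}=(\mu_1-\mu_2+\mu_3+\mu_4-\mu_5)^2+4\mu_2\mu_4+4\mu_3(\mu_5-\mu_4).$$

It is non-negative on $\mathbb R^5_+$, because by cyclic symmetry we may assume $\mu_5\geqslant\mu_4$. Put

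$$h^+=h,\qquad h^-(\mu)=h(-\mu_1,-\mu_2,\mu_3,\mu_4,\mu_5).$$

Since $h^-(1,0,0,0,0)=1$ and $h^-(1,1,0,1,0)=-3$, the form $h^-$ takes both signs on the open orthant.

For $\mu_{i+2}=\mu_{i+3}=0$ we have $h^\pm=(L_i^\pm)^2$, where $L_i^+=\mu_{i-1}-\mu_i+\mu_{i+1}$ and

$$
\begin{aligned}
L_1^-&=\mu_5+\mu_1-\mu_2, & L_2^-&=-\mu_1+\mu_2+\mu_3, & L_3^-&=-\mu_2-\mu_3+\mu_4,\\
L_4^-&=\mu_3-\mu_4+\mu_5, & L_5^-&=\mu_4-\mu_5-\mu_1 .
\end{aligned}
$$

The decisive fact is that *each of these ten linear forms has coefficients of both signs*. Therefore all the sets

$$Z_i^\pm=\{z=(\mu_{i-1},\mu_i,\mu_{i+1})>o:\ L_i^\pm(z)=0\}$$

are non-empty.

A *signomial* is a finite linear combination of monomials with rational exponents, regarded as a function of positive variables. Distinct monomials are linearly independent.

LEMMA 3. *Let $g$ be a homogeneous signomial in $\mu_{i-1},\mu_i,\mu_{i+1}$ with complex coefficients and non-negative exponents. Then $g$ vanishes on $Z_i^\pm$ if and only if it is $L_i^\pm$ times a signomial.*

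*Proof.* Substitute $\mu_j=\xi_j^d$, where $d$ is a common denominator of the exponents. Then $g$ becomes a polynomial and $L_i^\pm$ becomes a Fermat form. The latter defines a smooth, hence irreducible, complex projective curve. The set $Z_i^\pm$ provides infinitely many points of this curve, so Bézout's theorem yields divisibility. The converse is clear. □

For the rest of this section fix a finite set $\Gamma\subset\mathbb Q^5$ which contains the fifteen exponents of $h$. Put

$$m(\mu)=(\mu^\gamma)_{\gamma\in\Gamma},\qquad M=\operatorname{cone}\{m(\mu):\mu>o\}\subset\mathbb R^\Gamma .$$

The convex cone $M$ has non-empty interior. We identify a vector $g\in\mathbb R^\Gamma$ with the signomial $\langle g,m(\mu)\rangle$. Then $M^*$ is the cone of non-negative signomials with exponents in $\Gamma$. We use the familiar *vertex rule*: if the exponents of a non-negative signomial lie in a polytope, then its coefficient at each vertex of that polytope is non-negative.

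For each of the two signs we now build a list of convex cones $G_1^\pm,\dots,G_k^\pm$ in $\mathbb R^\Gamma$. Here $2\Delta$ is the doubled standard simplex of $\mathbb R^5$.

*First part.* List the points of $\Gamma\setminus2\Delta$ so that each is a vertex of the convex hull of $2\Delta$, itself and its successors. This is done by repeatedly removing a vertex outside $2\Delta$. For each such point $\gamma$, in this order and for both signs, take the ray generated by the corresponding unit vector of $\mathbb R^\Gamma$.

*Second part.* For $g\in\mathbb C^\Gamma$ put

$$g_{i,\alpha,\beta}=\sum g_\gamma\,\mu_{i-1}^{\gamma_{i-1}}\mu_i^{\gamma_i}\mu_{i+1}^{\gamma_{i+1}},$$

where the sum runs over all $\gamma\in\Gamma\cap2\Delta$ with $(\gamma_{i+2},\gamma_{i+3})=(\alpha,\beta)$. For $i=1,\dots,5$, run through the occurring pairs with $\alpha+\beta<1$ in increasing lexicographic order of $(\alpha+\beta,\alpha)$. For each pair, take the cone generated by the vectors which represent the functionals $g\mapsto g_{i,\alpha,\beta}(z)$, $z\in Z_i^\pm$.

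Let $W_j^\pm$ be the linear hull of $G_j^\pm$. Let $\tau$ be the diagonal map of $\mathbb C^\Gamma$ which multiplies coordinate $\gamma$ by $\exp\big(\pi\sqrt{-1}\,(\gamma_1+\gamma_2)\big)$.

LEMMA 4. *For either sign the following statements hold.*

(a) *If $g\in M^*$ is orthogonal to $W_1^\pm,\dots,W_{j-1}^\pm$, then $g$ is non-negative on $G_j^\pm$.*

(b) *$h^\pm$ is orthogonal to all $W_j^\pm$.*

(c) *If $g\in M^*$ is orthogonal to all $W_j^\pm$, then $g$ is a multiple of $h^\pm$.*

(d) *$\tau$ maps the complexification of $W_j^+$ onto that of $W_j^-$, and $\langle h^-,\tau v\rangle=\langle h^+,v\rangle$ for all $v$.*

*Proof.* (a) In the first part of the list this is the vertex rule. In the second part, $g$ has all its exponents in $2\Delta$. Fix $z\in Z_i^\pm$ and regard $g$ as a non-negative signomial in $\mu_{i+2},\mu_{i+3}$. Its coefficients at the pairs preceding $(\alpha,\beta)$ vanish. As $(\alpha,\beta)$ is a vertex of the convex hull of the remaining pairs, $g_{i,\alpha,\beta}(z)\geqslant0$.

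(b) The exponents of $h^\pm$ are integer points of $2\Delta$. So only the pair $(0,0)$ matters, and $h^\pm_{i,0,0}=(L_i^\pm)^2$.

(c) Write $h^\pm(\mu)=h(s_1\mu_1,\dots,s_5\mu_5)$ with the appropriate signs $s_j$. All exponents of $g$ lie in $2\Delta$. Grouping them modulo $\mathbb Z^5$ gives

$$g=\sum_{\phi\in[0,1)^5}\mu^\phi g^\phi,$$

where $|\phi|=\sum_j\phi_j\in\{0,1,2\}$ and $g^\phi$ is an ordinary form of degree $2-|\phi|$.

By Lemma 3, $L_i^\pm$ divides $g_{i,\alpha,\beta}$ whenever $\alpha+\beta<1$. Multiplication by $L_i^\pm$ respects classes of exponents modulo integers, so each class is divisible separately. Call $i$ *good* for $\phi$ if $\phi_{i+2}+\phi_{i+3}<1$. For good $i$, it follows that the restriction of $g^\phi$ to $\mu_{i+2}=\mu_{i+3}=0$ vanishes on $Z_i^\pm$.

If $|\phi|=2$, the five sums $\phi_{i+2}+\phi_{i+3}$ add up to $4$. Hence some $i$ is good, and the constant $g^\phi$ is zero.

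If $|\phi|=1$, an index $i$ fails to be good only if the support of $\phi$ is exactly $\{i+2,i+3\}$. So at least four indices are good. Write $g^\phi=\sum_jc_js_j\mu_j$. Each good $i$ gives $c_{i-1}=-c_i=c_{i+1}$. Thus $c_{j+1}=-c_j$ for all $j$, and $g^\phi=0$ because five is odd.

Hence $g$ is a copositive quadratic form. Its restriction to $\mu_{i+2}=\mu_{i+3}=0$ has an interior minimum at each point of $Z_i^\pm$. The matrix of this restriction therefore annihilates the plane $L_i^\pm=0$, and the restriction equals $\lambda_i(L_i^\pm)^2$ for some $\lambda_i$. Comparing diagonal entries shows that the $\lambda_i$ coincide. Any two indices lie in a common triple $\{i-1,i,i+1\}$, so $g=\lambda_1h^\pm$.

(d) The spaces of the first part are coordinate axes. For the second part, Lemma 3 shows that the complex annihilator of $W_j^\pm$ consists of those $g$ for which $L_i^\pm$ divides $g_{i,\alpha,\beta}$. The transpose of $\tau$ is the restriction of the ring automorphism

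$$\mu^\gamma\mapsto\exp\big(\pi\sqrt{-1}\,(\gamma_1+\gamma_2)\big)\mu^\gamma .$$

This automorphism exchanges $L_i^+$ with $L_i^-$, and $h^+$ with $h^-$. Both claims follow. □

COROLLARY 5. *If $h$ is a finite sum of non-negative signomials, then each summand is a multiple of $h$.*

*Proof.* Choose $\Gamma$ to contain all exponents involved. Suppose that all summands are orthogonal to $W_1^+,\dots,W_{j-1}^+$. By (a) and (b) they are non-negative on $G_j^+$ and add up to zero there. So they are orthogonal to $W_j^+$. Now use induction and (c). □

A property of $\rho\in\mathbb R^k$ holds *eventually* if it holds for all sufficiently large $\rho_k$, then all sufficiently large $\rho_{k-1}$, and so on down to $\rho_1$. Each threshold may depend on the values chosen before. Finitely many properties which hold eventually also hold eventually together. Limits in $\rho$ are understood in this sense. In particular, $\rho^d\to0$ if the first non-zero entry of $d\in\mathbb Z^k$ is negative.

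Let $\Omega^\pm$ be the product of the relative interiors of the cones $G_j^\pm$. It is a non-empty open subset of $W^\pm=W_1^\pm\times\dots\times W_k^\pm$. For $w\in W^\pm$ and $v\in\mathbb R^\Gamma$ write

$$x(\rho)=\rho_1w_1+\dots+\rho_kw_k+v .$$

LEMMA 6. *The point $x(\rho)$ eventually lies in $\operatorname{int}M$ in each of the following cases:*

(a) *$w\in\Omega^+$ and $\langle h,v\rangle>0$;*

(b) *$w\in\Omega^-$ and $v$ is arbitrary.*

*Proof.* Put $T_0=\operatorname{cl}M$ and $T_j=\operatorname{cl}(T_{j-1}+\mathbb Rw_j)$. A functional which is non-negative on $G_j^\pm$ and vanishes at the relative interior point $w_j$ vanishes on $W_j^\pm$. Thus Lemma 4(a) and induction give

$$w_j\in T_{j-1},\qquad T_j^*=M^*\cap(W_1^\pm+\dots+W_j^\pm)^\perp .$$

By Lemma 4(b) and (c), $T_k^*=\mathbb R_+h$ in case (a). In case (b), $T_k^*=\{o\}$, because $h^-$ changes sign. In both cases $v\in\operatorname{int}T_k$.

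Now $\operatorname{int}T_j=\operatorname{int}T_{j-1}+\mathbb Rw_j$ and $w_j\in T_{j-1}$. So adding any sufficiently large multiple of $w_j$ moves a point of $\operatorname{int}T_j$ into $\operatorname{int}T_{j-1}$. Apply this for $j=k,\dots,1$. □

In case (a) the boundary of $M$ stays in sight, while in case (b) it disappears. We next show that certain polynomials cannot tell the two cases apart.

Give the variables $x_\gamma$ and $y_\gamma$ the weight $\gamma\in\mathbb Q^5$. Call a non-zero real polynomial $p(x)$ or $p(x,y)$ *isobaric* if all its monomials have the same total weight. Then $p(\tau x,\tau y)=\zeta\,p(x,y)$ for a complex number $\zeta\neq0$.

Expand $p(x(\rho),y)$ in powers of $\rho$. The coefficients are polynomials in $(w,v,y)$, where $w\in W^\pm$. Let $\rho^{d(p)}$ be the lexicographically largest power whose coefficient is not identically zero, and call this coefficient $p^\pm$. By Lemma 4(d), *the exponent $d(p)$ is the same for both signs*, and

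$$p^-(\tau w,\tau v,\tau y)=\zeta\,p^+(w,v,y) \tag{5}$$

on the complexified spaces. For all real arguments,

$$\rho^{-d(p)}\,p(x(\rho),y)\to p^\pm(w,v,y). \tag{6}$$

PROPOSITION 7. *Let $p_1(x),\dots,p_l(x)$ be isobaric and non-negative on $\operatorname{int}M$. Then there is a point $x$ with $\langle h,x\rangle<0$ and $p_i(x)>0$ for all $i$.*

*Proof.* Write $p_i^\pm=\langle h^\pm,v\rangle^{r_i}u_i^\pm(w,v)$, where $u_i^\pm$ is not divisible by $\langle h^\pm,v\rangle$. By (5) and Lemma 4(d), the exponent $r_i$ does not depend on the sign.

By (6) and Lemma 6(b), $p_i^-\geqslant0$ on $\Omega^-\times\mathbb R^\Gamma$. The real polynomial $u_i^-$ is non-zero at some point of this set with $\langle h^-,v\rangle=0$. Hence $r_i$ is even.

By (6), Lemma 6(a) and continuity, $u_i^+(w,v)\geqslant0$ whenever $w\in\Omega^+$ and $\langle h,v\rangle\geqslant0$. Choose $w\in\Omega^+$ and $v_0$ with $\langle h,v_0\rangle=0$ such that no $u_i^+(w,v_0)$ vanishes. These values are then positive.

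Take $v$ close to $v_0$ with $\langle h,v\rangle<0$. Since all $r_i$ are even, all $p_i^+(w,v)$ are positive. By (6), eventually all $p_i(x(\rho))$ are positive. By Lemma 4(b), $\langle h,x(\rho)\rangle=\langle h,v\rangle<0$. □

PROPOSITION 8. *Let $|\cdot|_x$ refer to $M$. There are no isobaric polynomials $p(x,y)$, $q(x)$ and constant $\kappa$ such that*

$$\frac{\langle h,y\rangle^2}{\langle h,x\rangle^2}\leqslant\frac{p(x,y)}{q(x)}\leqslant\kappa|y|_x^2 \tag{7}$$

*for all $y$ and all $x\in\operatorname{int}M$ with $q(x)\neq0$.*

*Proof.* Suppose that $p^\pm(w,v,y)$ and $q^\pm(w,v)$ are non-zero. By (6), the quotient $p(x(\rho),y)/q(x(\rho))$ then tends to zero if and only if $d(p)$ is lexicographically smaller than $d(q)$. This condition does not depend on the sign.

For the sign $+$, choose such a point with $w\in\Omega^+$, $\langle h,v\rangle>0$ and $\langle h,y\rangle\neq0$. By Lemma 6(a) and (7), the quotient is eventually at least $\langle h,y\rangle^2/\langle h,v\rangle^2$. So it does not tend to zero.

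For the sign $-$, choose such a point with $w\in\Omega^-$. For each $s>0$, Lemma 6(b) shows that eventually $x(\rho)\pm y/s\in\operatorname{int}M$. Thus $|y|_{x(\rho)}\to0$, and by (7) the quotient tends to zero. This is a contradiction. □

## 4. From arbitrary lifts to monomials: Horn pairs

Give the group $\mathbb Q^5$ a translation-invariant total order. Let $\mathbb F$ be the field of Hahn series $c=\sum_\gamma c_\gamma t^\gamma$ with real coefficients and well-ordered support. A series is positive if its lowest coefficient is. It is *finite* if its exponents are non-negative in the chosen order, and *infinitesimal* if they are positive. We write $o(1)$ for infinitesimals and $c\approx c'$ for $c-c'=o(1)$. Each finite series is infinitesimally close to a unique real number, its *standard part*.

Analytic functions extend to infinitesimal neighbourhoods of real points by their Taylor series. We use the following *transfer principle* [7, Section 2]: with these extensions, $\mathbb F$ is an elementary extension of the real field with restricted analytic functions. Thus each tame set $X$ has an extension $X(\mathbb F)$, and first-order statements about tame sets hold over $\mathbb F$ exactly when they hold over $\mathbb R$. For semialgebraic sets this is Tarski's principle.

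For real $\mu>o$ put

$$\sigma_\mu\Big(\sum c_\gamma t^\gamma\Big)=\sum c_\gamma\mu^\gamma t^\gamma .$$

This automorphism of the ordered field $\mathbb F$ fixes $\mathbb R$, preserves supports and commutes with Taylor series. Applied to all coordinates, it therefore maps each $X(\mathbb F)$ onto itself.

Let $K$ be a tame closed convex cone. A *Horn pair* for $K$ consists of $a\in K(\mathbb F)$ and $b\in K^*(\mathbb F)$, for some order on $\mathbb Q^5$, such that

$$\langle b,\sigma_\mu a\rangle\approx h(\mu)\qquad\text{for all real }\mu>o. \tag{8}$$

LEMMA 9. *Let $a=\sum_\gamma a_\gamma t^\gamma\in\mathbb F^N$, and let $V$ be the real span of the vectors $a_\gamma$. There are exponents $\theta_1<\dots<\theta_r$ such that the vectors $u_j=a_{\theta_j}$ form a basis of $V$ and*

$$\sigma_\mu a=\sum_{j=1}^rt^{\theta_j}\big(\mu^{\theta_j}+o(1)\big)u_j\qquad(\mu>o). \tag{9}$$

*If $b\in\mathbb F^N$ and $\langle b,\sigma_\mu a\rangle$ is finite for all $\mu$, then the numbers $\beta_j=t^{\theta_j}\langle b,u_j\rangle$ are finite. In this case the standard part of $\langle b,\sigma_\mu a\rangle$ is a signomial with exponents $\theta_j$, whose coefficients are the standard parts of the $\beta_j$.*

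*Proof.* Let $\theta_j$ be the least $\gamma$ such that $a_\gamma$ is not in the span of $u_1,\dots,u_{j-1}$. In the resulting basis, the $j$-th coordinate of $a$ has lowest term $t^{\theta_j}$. This gives (9).

Choose $r$ points $\mu$ at which the values $\mu^{\theta_j}$ form an invertible matrix. An infinitesimal perturbation of this matrix has an inverse with finite entries. Since $\langle b,\sigma_\mu a\rangle=\sum_j\beta_j(\mu^{\theta_j}+o(1))$, the remaining claims follow. □

For a closed convex semialgebraic cone $Q$ put $\mathcal K(Q)=\operatorname{cl\,conv}\{xx^\top:x\in Q\}$. Its dual $\mathcal K(Q)^*$ consists of the matrices which are copositive on $Q$.

LEMMA 10. *If $Q$ has exposed faces $F_1\subsetneq\dots\subsetneq F_5\subsetneq Q$, then $\mathcal K(Q)$ has a Horn pair.*

*Proof.* Put $F_6=Q$. Choose $v_j\in F_{j+1}\setminus F_j$, and functionals $\ell_i\in Q^*$ exposing $F_i$. Then $\ell_i(v_j)=0$ for $j<i$, and $\ell_i(v_i)>0$.

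Let $t_1,\dots,t_5$ be the monomials belonging to the unit vectors of $\mathbb Q^5$. Order $\mathbb Q^5$ so that each $t_{i+1}/t_i$ is infinitesimal. The triangular system $\ell_i(\sum_jc_jv_j)=t_i$ has the solution

$$c_i=t_i\big(1/\ell_i(v_i)+o(1)\big)>0 .$$

So $x=\sum_jc_jv_j$ lies in $Q(\mathbb F)$, and $\ell_i(\sigma_\mu x)=\mu_it_i$. Let $a=xx^\top$, and let $b$ be the matrix of the quadratic form $h(\ell_1/t_1,\dots,\ell_5/t_5)$. By transfer, $b$ is copositive on $Q(\mathbb F)$. Condition (8) holds with equality. □

LEMMA 11. *Let $K,K_1,\dots,K_m$ be tame closed convex cones.*

(a) *If $K$ has a Horn pair, so does $K^*$.*

(b) *Let $L$ be a subspace and $\pi$ a linear map. If $\operatorname{cl}\pi\big(L\cap(K_1\times\dots\times K_m)\big)$ has a Horn pair, so does some $K_j$.*

*Proof.* (a) Applying $\sigma_{1/\mu}$ to (8) gives $\langle\sigma_{1/\mu}b,a\rangle\approx h(\mu)$. The substitution $t^\gamma\mapsto t^{-\gamma}$ is an isomorphism onto the Hahn field of the reversed order, and it turns $\sigma_{1/\mu}$ into $\sigma_\mu$. It thus sends $(b,a)$ to a Horn pair for $K^*$.

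(b) Let $K$ be the product cone, and let $(a,b)$ be the given pair. By transfer there is $a'\in(L\cap K)(\mathbb F)$ such that $\|b\|\,\|\pi a'-a\|$ is infinitesimal. Since $\sigma_\mu$ preserves supports, $\langle\pi^\top b,\sigma_\mu a'\rangle\approx h(\mu)$.

The vector $\pi^\top b$ lies in the extension of $(L\cap K)^*=\operatorname{cl}(K^*+L^\perp)$. So there are $b'\in K^*(\mathbb F)$ and $c\in L^\perp(\mathbb F)$ such that $\|a'\|\,\|\pi^\top b-b'-c\|$ is infinitesimal. As $\sigma_\mu a'\in L(\mathbb F)$, splitting into components gives

$$\sum_{j=1}^m\langle b_j',\sigma_\mu a_j'\rangle\approx h(\mu).$$

The summands are non-negative, hence finite. By Lemma 9 their standard parts are non-negative signomials. By Corollary 5 these equal $\lambda_jh$ with $\sum_j\lambda_j=1$. If $\lambda_j>0$, then $(a_j',b_j'/\lambda_j)$ is a Horn pair for $K_j$. □

THEOREM 12. *A cone of type I or II has no Horn pair.*

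*Proof.* Suppose that $(a,b)$ is a Horn pair for such a cone $K\subseteq\mathbb R^N$.

*Choice of coordinates.* Choose a basis $v_1,\dots,v_N$ of $\mathbb R^N$ inside $K$. Choose distinct exponents $\omega_j$ outside the support of $a$, so large that each $t^{\omega_j}b$ is infinitesimal. They exist because the support is well-ordered while $\mathbb Q^5$ is densely ordered. Adding $\sum_jt^{\omega_j}v_j$ to $a$ preserves (8). We may therefore assume that $r=N$ in Lemma 9, and we use coordinates with respect to $u_1,\dots,u_N$.

The vector $u_1$ is the standard part of $t^{-\theta_1}a$, so $u_1\in K\setminus\{o\}$. Take the functions from (3) or (4) at $u_1$. For all real $c\neq1$ close to $1$, each $f_i$, respectively $q$, restricts to the hyperplane $x_1=c$ with a non-zero Taylor series at $cu_1$. Replacing $(a,b)$ by $(ca,b/c)$, we may assume this for $c=1$.

Put $\Gamma=\{\theta_1,\dots,\theta_N\}$, and identify $\mathbb R^N$ with $\mathbb R^\Gamma$. Put $\delta_j=\theta_j-\theta_1$ and $D=\operatorname{diag}(t^{\delta_1},\dots,t^{\delta_N})$. By Lemma 9, $\Gamma$ contains the exponents of $h$, and

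$$t^{-\theta_1}\sigma_\mu a=D\big(m(\mu)+o(1)\big),\qquad t^{\theta_1}\langle b,Dx\rangle\approx\langle h,x\rangle\quad(x\in\mathbb R^\Gamma). \tag{10}$$

Every $x\in\operatorname{int}M$ is a combination, with strictly positive coefficients, of finitely many vectors $m(\mu)$ which span $\mathbb R^\Gamma$. This remains true over $\mathbb F$ if these vectors are perturbed infinitesimally. Hence (10) gives

$$Dx\in\operatorname{int}K(\mathbb F)\qquad\text{for all real }x\in\operatorname{int}M. \tag{11}$$

*Lowest terms.* Let $x$ be real with $x_1=1$. Then $Dx\approx u_1$. If $f$ is one of the $f_i$ or $q$, its Taylor series in $x_2,\dots,x_N$ gives

$$f(Dx)=\sum_\alpha c_\alpha\,t^{\alpha_2\delta_2+\dots+\alpha_N\delta_N}x^\alpha .$$

Since $\delta_2,\dots,\delta_N$ are positive, these exponents of $t$ form a well-ordered set, and each comes from only finitely many $\alpha$. Therefore

$$f(Dx)=t^\omega\big(f^0(x)+o(1)\big), \tag{12}$$

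where $\omega$ does not depend on $x$, and $f^0$ is a non-zero polynomial whose monomials satisfy $\sum_j\alpha_j\delta_j=\omega$. For a large integer $d$, the polynomial $x_1^df^0(x/x_1)$ is isobaric of weight $d\theta_1+\omega$.

*Type I.* Consider the isobaric polynomials $x_1$ and $x_1^df_i^0(x/x_1)$. By (3), (11) and (12), they are non-negative on $\operatorname{int}M$. Proposition 7 gives a real point $x$ at which all of them are positive and $\langle h,x\rangle<0$. We may scale it so that $x_1=1$.

By (12), all $f_i(Dx)$ are positive. By (3) and transfer, $Dx\in K(\mathbb F)$, so $\langle b,Dx\rangle\geqslant0$. Now (10) gives $\langle h,x\rangle\geqslant0$, a contradiction.

*Type II.* Let $x\in\operatorname{int}M$ with $x_1=1$, and let $y$ be real. We claim that the standard part of $|Dy|_{Dx}$, computed in $K(\mathbb F)$, lies between $|\langle h,y\rangle|/\langle h,x\rangle$ and $|y|_x$, computed in $M$. Indeed, $b\in K^*(\mathbb F)$ implies

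$$|Dy|_{Dx}\geqslant|\langle b,Dy\rangle|/\langle b,Dx\rangle,$$

and (10) gives the lower bound. For real $s>|y|_x$ we have $x\pm y/s\in\operatorname{int}M$, and (11) gives the upper bound.

Write $q(Dx)=t^\omega(q^0(x)+o(1))$. By (4) and the lower bound, $(Dy)^\top B(Dx)Dy$ does not vanish for all $x,y$. As in (12), it equals $t^{\omega'}(p^0(x,y)+o(1))$ for a non-zero polynomial $p^0$.

Apply (4) at a point where $p^0$, $q^0$ and $\langle h,y\rangle$ are all non-zero. The two bounds show that $t^{\omega'-\omega}$ is finite and not infinitesimal, so $\omega'=\omega$. Taking standard parts in (4) now yields (7) for $p^0/q^0$ on the hyperplane $x_1=1$.

The outer terms of (7) do not change when $x$ and $y$ are multiplied by the same positive number. So for large $d$ the isobaric polynomials $x_1^dp^0(x/x_1,y/x_1)$ and $x_1^dq^0(x/x_1)$ satisfy (7). This contradicts Proposition 8. □

## 5. Consequences for copositive programming and quadratic optimization

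THEOREM 13. *Let $T$ be $\mathcal K_n$ or $\mathcal K_n^*$ with $n\geqslant5$. More generally, let $T$ be $\mathcal K(Q)$ or $\mathcal K(Q)^*$, where $Q$ is a closed convex semialgebraic cone with a chain of five proper exposed faces.*

(a) *There is no representation*

$$T=\operatorname{cl}\pi\big(L\cap(K_1\times\dots\times K_m)\big),$$

*with a subspace $L$ and a linear map $\pi$, in which every $K_j$ is a cone of type I or II or the dual of such a cone.*

(b) *There is no representation*

$$T=\operatorname{cl\,cone}\big(\pi_1(C_1)\cup\dots\cup\pi_m(C_m)\big)$$

*with explicit convex sets $C_j$ and affine maps $\pi_j$. In particular, neither $T$ nor any base of $T$ is the closure of an affine image of an explicit convex set.*

*Proof.* The orthant $\mathbb R^n_+$ has the required chain of faces for $n\geqslant5$. By Lemmas 10 and 11(a), $T$ has a Horn pair.

In (a), all $K_j$ are tame by Lemma 2. By Lemma 11, there is an index $j$ such that both $K_j$ and $K_j^*$ have Horn pairs. This contradicts Theorem 12.

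In (b), let $\widehat\pi_j$ be the linear map with $\widehat\pi_j(1,z)=\pi_j(z)$. Then $T=\operatorname{cl}\sum_j\widehat\pi_j(\widehat C_j)$. By Lemma 1 this is a representation as in (a). □

Part (b) covers the feasible set of (1), which is a base of $\mathcal K_n$. It also covers the dual problem in [5]. The epigraph $\{(A,y):y\geqslant\max_{x\in\Delta}x^\top Ax\}$ is mapped onto $\mathcal K_n^*$ by $(A,y)\mapsto yE-A$, so for $n\geqslant5$ it has no explicit convex lift either.

We can now settle the question for every polytope. Write $\widehat x=(1,x)$, so that $\widehat x^\top A\widehat x$ is a general quadratic function of $x$.

THEOREM 14. *For a non-empty polytope $\Pi\subset\mathbb R^n$ the following statements are equivalent.*

(a) *$\dim\Pi\leqslant3$.*

(b) *The set $\operatorname{conv}\{\widehat x\widehat x^\top:x\in\Pi\}$ is a linear image of a compact set defined by linear matrix inequalities.*

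(c) *There are finitely many explicit convex sets $C_j$ and affine maps $\pi_j$ into $\mathcal S^{n+1}$ such that*

$$\max_{x\in\Pi}\widehat x^\top A\widehat x=\max_j\ \sup_{z\in C_j}\langle A,\pi_j(z)\rangle\qquad\text{for all }A\in\mathcal S^{n+1}. \tag{13}$$

*Proof.* That (a) implies (b) is due to Anstreicher and Burer [2]; we recall the construction. Triangulate $\Pi$, and let the columns of $V_j$ be the vectors $\widehat v$ for the at most four vertices $v$ of the $j$-th simplex. Consider all tuples $(X_j)$ of positive semidefinite matrices with non-negative entries and $\sum_j\langle E,X_j\rangle=1$. Such matrices of order at most four are completely positive [12]. Hence $(X_j)\mapsto\sum_jV_jX_jV_j^\top$ has the required image.

A linear matrix inequality is equivalent to the non-negativity of all principal minors. So (b) implies (c).

Suppose that (c) holds. Equality of support functions in (13) shows that the closed convex hull of $\bigcup_j\pi_j(C_j)$ is $\operatorname{conv}\{\widehat x\widehat x^\top:x\in\Pi\}$. Its conic hull is $\mathcal K(Q)$ for $Q=\operatorname{cone}(\{1\}\times\Pi)$. If $\dim\Pi\geqslant4$, then $Q$ has a chain of proper exposed faces of dimensions $0,1,2,3,4$. This contradicts Theorem 13(b). □

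REMARKS

The proof of Theorem 13 uses only that $T$ has a Horn pair. Its conclusions therefore hold for the cone of non-negative forms of degree $2d\geqslant4$ in at least five variables, and for the dual of this cone. Indeed, $A\mapsto\xi_1^{2d-4}\sum_{i,j=1}^5a_{ij}\xi_i^2\xi_j^2$ identifies $\mathcal K_5^*$ with a linear section of it, and Lemma 11 applies.

Compactness cannot be dropped from (A), and meromorphy at boundary points cannot be dropped from (S). The universal barrier [13] of the feasible set of (1) is real-analytic in the interior. Its epigraph is an unbounded closed convex set, locally given by one analytic inequality, which projects onto that interior.

The theorems concern exact formulations whose feasible sets do not depend on the objective. They do not restrict approximation hierarchies or formulations tailored to a single matrix. Nor do they exclude barriers whose Hessians involve radicals, logarithms, integrals or case distinctions, unless these Hessians satisfy (S).

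## 6. Conclusions

For $n\geqslant5$, auxiliary variables cannot turn the copositive formulation of standard quadratic optimization into a convex program with finitely many polynomial constraints. They cannot supply a self-concordant barrier with rational Hessian either, or any rational scaling satisfying (2). The obstruction is present in the $5\times5$ case and is independent of computational hardness. For quadratic optimization over a polytope, it appears exactly when the dimension is at least four.
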